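# The Price of Signed Gradients in Multi-task Federated Edge Learning: Discrepancy Is Amplified by $d^{\,1-\Theta(1/\log\kappa)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task Federated Edge Learning (MtFEEL) weights devices according to their discrepancy, the largest difference between their losses. It then trains each model with a weighted average of signed gradients. If all discrepancies are at most $\delta$, minimising the weighted loss costs a device at most $2\delta$. In this paper, the corresponding cost of following the signs is determined. For losses on $\mathbb R^d$ with condition number $\kappa$, the standard $\ell_1$ analysis gives $\mathcal O(\kappa d\delta)$. The worst case is shown to be $d^{\,1-\Theta(1/\log\kappa)}\delta$, up to factors polynomial in $\kappa$. The upper bound follows from a pathwise inequality, which upgrades the $\ell_1$ guarantee of sign descent to an $\ell_p$ guarantee with $p=1+1/(4\ln 8\kappa)$. It has absolute constants and holds for arbitrary gradient errors, weights and channel outages. The lower bound uses three equally weighted devices, exact gradients and a perfect channel, and holds for every sufficiently small learning rate schedule.

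## I. Introduction

In Federated Learning, edge devices train models through a Base Station (BS) without sharing their data. Two difficulties are the heterogeneity of the data and the cost of the uplink. The MtFEEL algorithm [1] addresses both. Device $k$ is given its own model, and device $j$ contributes to it with an importance coefficient $\alpha_{kj}$. The coefficients are chosen using the discrepancy $d_{kj}=\sup_{w}|\mathcal L_k(w)-\mathcal L_j(w)|$ (see also [2]). To save bandwidth, the devices send only the signs of their gradients.

The use of the discrepancy is justified by a bound on the weighted *loss*. However, a weighted average of signs need not be a descent direction for that loss. It is therefore natural to ask: *how large an excess loss can the signed update produce among devices whose discrepancy is small?* This problem is addressed here.

### A. Related Work and Motivation

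The basic guarantee for signSGD bounds the average $\ell_1$ norm of the gradient by the $\ell_1$ norm of the noise [3]. The closest earlier result is due to Chen et al. [4]. They extend this bound to heterogeneous devices, with the $\ell_1$ distance between the median and mean gradients as an additional error. They also show by example that a nonzero floor can occur. Other counterexamples, together with modified algorithms, appear in [5], [6]. The $\ell_\infty/\ell_1$ geometry of sign descent is studied in [7], and tight rates for $\ell_1$ stationarity are obtained in [8]. The convergence proof in [1] treats the gradient estimate of one device as unbiased for the gradient of another, so it does not measure the effect of a nonzero discrepancy.

A discrepancy controls the *Euclidean* distance between gradients (Proposition 1 below). Passing through $\ell_1$ costs a factor $\sqrt d$ in the gradient, and hence a factor $d$ in the loss. At a point where the update stalls, no such factor appears. Any dependence on $d$ must therefore come from sustained motion, and the above work does not determine it.

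### B. Contributions of the paper

Three results are presented.

1. The $\ell_1$ guarantee of sign descent is improved to an $\ell_p$ guarantee, with $p-1$ of order $1/\log\kappa$ and no change to the algorithm (Theorem 1).
2. All late iterates are shown to have excess loss $\mathcal O(\kappa d^{1/p}\delta)$. This is sublinear in $d$ for every $\kappa$ and does not depend on the SNR (Theorem 2).
3. A network of three devices is constructed in which every iterate has excess loss at least $d^{\,1-33/\ln\kappa}\delta/\mathrm{poly}(\kappa)$, up to an additive $\delta$ (Theorem 3). Hence the order $1/\log\kappa$ is optimal in both of the above.

The upper bound is in the spirit of the higher integrability theorems of Meyers [9] and Gehring [10], and integrates a level-set inequality as in [11]. The idea of balancing energy one scale at a time is borrowed from [12]. The lower bound uses the classical fact that a relay driven by a fast carrier responds to its duty cycle [13].

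The model is given in Sec. II, and the three results in Secs. III–V. Section VI concludes the paper. The theorems are proved in the appendices.

## II. System Model

Consider a BS and $N$ devices with losses $\mathcal L_1,\ldots,\mathcal L_N:\mathbb R^d\to\mathbb R$, and fix a device $k$. Its model is updated as

$$w^{t+1}=w^t-\eta_t\sum_{j=1}^N\alpha_{kj}^t\,\operatorname{sign}(\hat g_j^t),\qquad \eta_t\ge0,\tag{1}$$

where $\hat g_j^t$ is the gradient estimate of device $j$ at $w^t$, and $(\alpha^t_{kj})_j$ is a probability vector. This is the model update of [1], with the mixture weight absorbed in $\eta_t$ and the regulariser set to zero, as in the analysis there. The coefficients may be produced by any rule. The value $\operatorname{sign}(0)$ is any fixed number in $[-1,1]$.

**Assumption 1.** Every $\mathcal L_j$ has an $L$-Lipschitz gradient, and $\mathcal L_k$ is $\mu$-strongly convex, both in the Euclidean norm. The condition number is $\kappa:=L/\mu$.

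Unlike in [1], the losses are not bounded. They may, for example, be bounded losses plus a common ridge term. The excess loss and the gradient errors are denoted by

$$f(w):=\mathcal L_k(w)-\min\mathcal L_k,\qquad e_j^t:=\hat g_j^t-\nabla\mathcal L_k(w^t).$$

The gradients are called *exact* if $\hat g^t_j=\nabla\mathcal L_j(w^t)$.

**Proposition 1.** *For all $w$, $\ \|\nabla\mathcal L_j(w)-\nabla\mathcal L_k(w)\|_2^2\le4Ld_{kj}$.*

*Proof:* Let $h=\mathcal L_j-\mathcal L_k$. Smoothness of $\mathcal L_j$ and convexity of $\mathcal L_k$ give $h(w-\nabla h(w)/L)\le h(w)-\|\nabla h(w)\|_2^2/(2L)$. Now use $|h|\le d_{kj}$. ∎

**Definition 1 (Amplification factor).** $\Gamma(\kappa,d)$ is the supremum of $\limsup_t f(w^t)/\delta$ over all $\delta>0$, all networks satisfying Assumption 1 and $\max_jd_{kj}\le\delta$, and all runs of (1) with exact gradients, $\eta_t\to0$ and $\sum_t\eta_t=\infty$.

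For comparison, $\sum_j\alpha_{kj}\mathcal L_j$ is uniformly within $\delta$ of $\mathcal L_k$, so any of its minimisers has $f\le2\delta$.

### A. Channel Model

The uplink is a Rayleigh flat fading channel, and a packet sent during an outage is discarded. Suppose that the packets received in round $t$ have total coefficient $\beta_t$. The round is then again of the form (1), with learning rate $\beta_t\eta_t$ and renormalised coefficients. The upper bounds below hold for every sequence of the form (1), and hence for every realisation of the channel.

## III. Main Result - I

Let

$$p_\kappa:=1+\frac1{4\ln(8\kappa)}.$$

**Theorem 1 ($\ell_p$ bound).** *Under Assumption 1, let $1<p\le p_\kappa$ and $S=\sum_{t<T}\eta_t$. Every run of (1) satisfies*

$$\sum_{t<T}\eta_t\|\nabla\mathcal L_k(w^t)\|_p^p\le7\sum_{t<T}\eta_t\sum_j\alpha^t_{kj}\|e_j^t\|_p^p+8d\sum_{t<T}\eta_t(L\eta_t)^p+5f(w^0)(4LS)^{p-1}.\tag{2}$$

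*Proof:* See Appendix A. ∎

After division by $S$, the last two terms vanish as $T\to\infty$ for the choice $\eta_t=1/\sqrt T$ of [1]. What remains compares the gradient with its error in the same norm, with a constant that is independent of $d$, $N$ and $\kappa$.

The errors need not be unbiased, symmetric or independent, so the theorem also applies to ordinary signSGD. If coordinate $i$ of the error has second moment at most $\sigma_i^2$, then $\mathbb E\|e\|_p^p\le\|\sigma\|_p^p$. Since $\|\cdot\|_2\le\|\cdot\|_p$, the guaranteed Euclidean norm of the gradient improves from order $\|\sigma\|_1$ in [3] to order $\|\sigma\|_p$ for strongly convex losses. For equal variances, this is a gain of $d^{\,1-1/p}$.

## IV. Convergence Analysis in a Wireless Channel

Theorem 1 concerns a time average. Applying it to each excursion of the loss above a fixed level gives a bound on individual iterates.

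**Theorem 2 (Excess loss).** *Under Assumption 1, let the gradients be exact, $\max_jd_{kj}\le\delta$, $\eta_t\le\sqrt{\delta/(Ld)}$ and $\sum_t\eta_t=\infty$. Then, for all sufficiently large $t$,*

$$f(w^t)\le10^3\,\kappa\,d^{\,1/p_\kappa}\,\delta.$$

*Moreover, $f(w^t)\le500\,\kappa\,d^{\,2/p_\kappa-1}\delta$ for infinitely many $t$.*

*Proof:* See Appendix B. ∎

Suppose that the fading is independent across rounds and the SNR is any positive constant. Then $\sum_t\eta_t=\infty$ implies $\sum_t\beta_t\eta_t=\infty$ almost surely. Thus a low SNR delays the time from which the bound holds, but does not change the bound.

## V. Main Result - II

For $\kappa>36$, let

$$\gamma_\kappa:=\frac{\ln(\sqrt\kappa/6)}{\ln(2\cdot10^6\sqrt\kappa)}.$$

This is positive, and $\gamma_\kappa\ge1-33/\ln\kappa$.

**Theorem 3 (Lower bound).** *There is an absolute constant $c_0>0$ with the following property. For every $\kappa>36$ and every $d$, there exist $\delta,\xi>0$, a nonempty open set $U\subset\mathbb R^d$, and three $C^\infty$ losses such that:*

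*(i) all three are $\mu$-strongly convex and $L$-smooth with $L/\mu=\kappa$, and their pairwise discrepancies are at most $\delta$;*

*(ii) with exact gradients, coefficients $1/3$, any $w^0\in U$ and any learning rates $\eta_t\le\xi$,*

$$\mathcal L_j(w^t)-\min\mathcal L_j\ \ge\ \big(c_0\kappa^{-3}d^{\,\gamma_\kappa}-1\big)\delta\qquad\text{for all }t\ge0\text{ and }j=1,2,3.$$

*Proof:* See Appendix C. ∎

Theorems 2 and 3 together give, for $\kappa>36$,

$$\boxed{\;c_0\,\kappa^{-3}\,d^{\,1-\frac{33}{\ln\kappa}}-1\ \le\ \Gamma(\kappa,d)\ \le\ 10^3\,\kappa\,d^{\,1-\frac1{1+4\ln8\kappa}}\;}$$

The range of $p$ in Theorem 1 is also of optimal order. Suppose that (2) holds for some $p<2$, with constants that may depend on $\kappa$ but not on $d$. Proposition 1 then gives $\liminf_t f(w^t)=\mathcal O_\kappa(d^{\,2/p-1}\delta)$ for the runs of Definition 1. Theorem 3 forces $2/p-1\ge\gamma_\kappa$, and hence $p\le1+33/\ln\kappa$.

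The construction uses the fact that a sign responds to the median of a rapidly oscillating gradient rather than to its mean. A large group of coordinates with a small, fast oscillation can therefore steer a smaller group through a larger, slower one. Each such stage gains a factor of order $\kappa$ in squared amplitude, and costs a constant factor more than this in the number of coordinates. There is room for about $\ln d/\ln\kappa$ stages, which gives the exponent. The differences between the devices are needed only to drive the fastest stage.

*Note (majority vote).* The same law holds if the BS takes the sign of the sum in (1). Where the vote differs from the sign of $\partial_i\mathcal L_k\neq0$, devices of total weight at least $1/2$ have $|e_{j,i}|\ge|\partial_i\mathcal L_k|$. Put $e_i=-\partial_i\mathcal L_k$ on these coordinates and $e_i=0$ elsewhere. Then $\|e\|_r^r\le2\sum_j\alpha_{kj}\|e_j\|_r^r$ for every $r\ge1$, and Lemma 1 in Appendix A applies with this single error. In Appendix C, the free blocks move at speed $1$ instead of $1/3$, and the clock polygon is given length $1$.

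## VI. Conclusions

The signed update of MtFEEL was shown to amplify the discrepancy by $d^{\,1-\Theta(1/\log\kappa)}$ in the worst case. The factor $d$ from the $\ell_1$ analysis is therefore not tight at any fixed condition number, although the exponent tends to one as $\kappa$ grows.

The constants have not been optimised, and the results concern growth in $d$ rather than numerical values at practical model sizes. The constant inside $\Theta(\cdot)$ is not determined. The lower bound is proved for fixed equal coefficients, and it remains open whether a rule for adapting the coefficients can avoid it while still pooling the devices.

## Appendix A: Proof of Theorem 1

The result is first proved in continuous time. In the following lemma, each occurrence of $\operatorname{sign}(0)$ may take any value in $[-1,1]$.

**Lemma 1.** *Let $w:[0,S]\to\mathbb R^d$ be Lipschitz and $g(s):=\nabla f(w(s))$. Suppose that, almost everywhere,*

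$$\dot w(s)=-v(s),\qquad v(s)=\sum_j\alpha_j(s)\operatorname{sign}\big(g(s)+e_j(s)\big),$$

*where $\alpha(s)$ is a measurable probability vector and the $e_j$ are bounded and measurable. Then, for $1<p\le p_\kappa$,*

$$\int_0^S\|g\|_p^p\,ds\le5\int_0^S\sum_j\alpha_j\|e_j\|_p^p\,ds+4f(w(0))(4LS)^{p-1}.\tag{3}$$

*Proof:* Write $f_0=f(w(0))$. For $s<0$, set $w(s)=w(0)$, $v(s)=0$ and $e_j(s)=-g(0)$, with arbitrary weights. The equation then holds for negative times as well.

Fix $\lambda>0$. Put $\tau=\lambda/(4L)$ and $\lambda'=\lambda/(8\kappa)$, and define

$$H_s(\lambda):=\sum_i(|g_i(s)|-\lambda)_+,\qquad J_\lambda(s):=\sum_j\alpha_j(s)\sum_i\big(|e_{j,i}(s)|-\lambda/2\big)_+.$$

**Step 1: An inequality at one scale.** Fix $s\in[0,S]$. Let $r$ be an exponential random variable with mean $\tau$, and set

$$X=w(s)-w(s-r),\qquad\mathcal B=f(w(s-r))-f(w(s))+\langle g(s),X\rangle.$$

The quantity $\mathcal B$ is a Bregman divergence of $f$. The standard inequalities for smooth, strongly convex functions [14, Sec. 2.1] give

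$$\mathcal B\ge\frac\mu2\|X\|_2^2,\qquad\mathcal B\ge\frac1{2L}\|g(s)-g(s-r)\|_2^2.\tag{4}$$

Also, $\|X\|_\infty\le r$. Since $\mathbb P(r>u)$ equals $\tau$ times the density of $r$ at $u$,

$$\mathbb EX=-\tau\,\mathbb E\,v(s-r).\tag{5}$$

Split $g(s)=g^{\rm lo}+g^{\rm mid}+g^{\rm hi}$. Here $g^{\rm lo}$ is $g(s)$ clipped coordinatewise to $[-\lambda',\lambda']$, and $g^{\rm lo}+g^{\rm mid}$ is $g(s)$ clipped to $[-\lambda,\lambda]$. Then $\|g^{\rm hi}\|_1=H_s(\lambda)$ and $\|g^{\rm mid}\|_1=H_s(\lambda')-H_s(\lambda)$. The inequalities of Young and Hölder, together with (4), give

$$\mathbb E\langle g^{\rm lo},X\rangle\le\frac{\|g^{\rm lo}\|_2^2}\mu+\frac{\mathbb E\mathcal B}2,\qquad\mathbb E\langle g^{\rm mid},X\rangle\le\tau\big(H_s(\lambda')-H_s(\lambda)\big).\tag{6}$$

For the high part, consider a coordinate $i$ with $g^{\rm hi}_i\ne0$, and let $z_i=g_i(s)-g_i(s-r)$. The sign sent by device $j$ at time $s-r$ agrees with that of $g_i(s)$ unless $|g_i(s)|\le|z_i|+|e_{j,i}(s-r)|$. In the latter case, $|z_i|-\lambda/2\le z_i^2/(2\lambda)$ implies

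$$|g_i^{\rm hi}|\le\frac{z_i^2}{2\lambda}+\big(|e_{j,i}(s-r)|-\lambda/2\big)_+.$$

Each disagreement costs at most $2|g_i^{\rm hi}|$. Summing over $i$ and $j$ and using (4),

$$\langle g^{\rm hi},v(s-r)\rangle\ge H_s(\lambda)-\frac{2L}\lambda\mathcal B-2J_\lambda(s-r).$$

By (5) and the choice of $\tau$,

$$\mathbb E\langle g^{\rm hi},X\rangle\le-\tau H_s(\lambda)+\frac{\mathbb E\mathcal B}2+2\tau\,\mathbb EJ_\lambda(s-r).\tag{7}$$

Let $F(s)=\mathbb Ef(w(s-r))$. Then $\tau F'(s)=f(w(s))-F(s)$, so $\mathbb E\langle g(s),X\rangle=\tau F'(s)+\mathbb E\mathcal B$. On adding (6) and (7), the Bregman terms cancel. Division by $\tau$ results in

$$2H_s(\lambda)-H_s(\lambda')-\frac{4\kappa}\lambda\|g^{\rm lo}\|_2^2\ \le\ 2\,\mathbb EJ_\lambda(s-r)-F'(s).\tag{8}$$

**Step 2: Integration over time.** Since $f\ge0$, it holds that $F(0)-F(S)\le f_0(1-e^{-S/\tau})$. At negative times, $J_\lambda\le\|g(0)\|_2^2/(2\lambda)\le f_0/(4\tau)$. These times receive total weight $\int_0^S\mathbb P(r>s)\,ds=\tau(1-e^{-S/\tau})$. Hence the integral of the right side of (8) over $[0,S]$ is at most

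$$2\int_0^SJ_\lambda(s)\,ds+\frac32f_0\min\{1,4LS/\lambda\}.\tag{9}$$

**Step 3: Integration over scales.** Let $\epsilon=p-1<1/8$ and $d\pi(\lambda)=p\epsilon\lambda^{\epsilon-1}d\lambda$ on $(0,\infty)$. For $a\ge0$ and $A>0$, direct computation gives

$$\int\Big(a-\frac\lambda A\Big)_+d\pi=A^\epsilon a^p,\qquad\int\frac{\min\{a,\lambda/A\}^2}\lambda\,d\pi=\frac{2\epsilon A^{\epsilon-1}}{1-\epsilon}a^p,\qquad\int\min\Big\{1,\frac A\lambda\Big\}d\pi=\frac{pA^\epsilon}{1-\epsilon}.$$

Applying these to (8) and (9) yields

$$\Big(2-\frac{(8\kappa)^\epsilon}{1-\epsilon}\Big)\int_0^S\|g\|_p^p\,ds\le2^p\int_0^S\sum_j\alpha_j\|e_j\|_p^p\,ds+\frac{3p}{2(1-\epsilon)}f_0(4LS)^\epsilon.$$

For $p\le p_\kappa$, the bracket is at least $2-\frac87e^{1/4}>\frac12$. Further, $2^p<2.5$ and $3p/(2(1-\epsilon))<2$. This proves (3). ∎

To deduce the theorem, interpolate (1) linearly, with round $t$ lasting for time $\eta_t$. During this round, $\|w(s)-w^t\|_\infty\le\eta_t$, and so

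$$\|g(s)-\nabla f(w^t)\|_2\le L\eta_t\sqrt d,\qquad\|g(s)-\nabla f(w^t)\|_p^p\le d(L\eta_t)^p.\tag{10}$$

Lemma 1 applies with $e_j(s)=e_j^t+\nabla f(w^t)-g(s)$. Using $(a+b)^p\le1.1(a^p+b^p)$ once on each side of (3) gives (2), with the constants $6.05$, $7.15$ and $4.4$. ∎

## Appendix B: Proof of Theorem 2

Take $p=p_\kappa$ and use the same interpolation. By Proposition 1 and (10), $\|e_j(s)\|_2\le\rho:=3\sqrt{L\delta}$. Put

$$G=10\,d^{\,1/p-1/2}\rho,\qquad R=\frac{G^2}{2\mu}=450\,\kappa\,d^{\,2/p-1}\delta.$$

Then $5\|e_j\|_p^p\le G^p/2$. By strong convexity, $f\ge R$ implies $\|g\|_p\ge\|g\|_2\ge G$.

Consider a time interval of length $W$ on which $f\ge R$, and let $f_0$ be the loss at its start. Lemma 1 gives $G^pW/2\le4f_0(4LW)^{p-1}$, that is,

$$(4LW)^{2-p}\le32Lf_0/G^p.$$

Hence the path visits $\{f\le R\}$ at arbitrarily late times. After the first visit, every excursion above $R$ starts with $f_0=R$. Its length therefore satisfies

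$$4LW\le(16\kappa)^{1/(2-p)}G\le24\kappa G,$$

where the last step uses $(2^{1/8}e^{1/4})^{8/7}<3/2$.

For scalars, $-g\operatorname{sign}(g+e)\le|e|$. Thus $\frac{d}{ds}f(w(s))\le\sqrt d\,\rho$ almost everywhere. After the first visit,

$$f\le R+\frac{6\kappa G}L\sqrt d\,\rho=450\,\kappa d^{\,2/p-1}\delta+540\,\kappa d^{\,1/p}\delta,$$

which proves the first claim. The first iterate after any visit has $f\le R+\eta_t\sqrt d\rho\le R+3\delta$, which proves the second. ∎

## Appendix C: Proof of Theorem 3

In this appendix, the model is denoted by $x$. Set

$$q=28,\qquad b=\sqrt\kappa/3>2,\qquad\theta=\frac1{1+b^2},\qquad M=q^3\lceil185b\rceil\le2\cdot10^6\sqrt\kappa.$$

Fix $K\ge1$. For $1\le n\le K+1$, define an amplitude, a tolerance, a speed and a frequency by

$$a_n=(2/b)^n,\qquad\varepsilon_n=\theta a_n/q,\qquad v_n=M^n,\qquad\nu_n=\lceil8v_n/\varepsilon_n\rceil\le9v_n/\varepsilon_n.$$

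Write $a=a_{K+1}$, $D=900v_{K+1}^2$ and $\zeta=1/(10q\nu_{K+1})$. Three small parameters $h$, $\lambda$ and $\xi$ are chosen below, in this order.

**Step 1: Coordinates.** The coordinates are divided into blocks. The mean of $x$ on a block $B$ is $\bar x_B$, and $\Delta_i=x_i-\bar x_B$ for $i\in B$. The vector $\bar x$ of block means is identified with a block-constant point.

- For $n\le K$ and $\omega\in\mathbb Z_q^n$, there is a *driven* block of size $v_n^2/q^n$, with value $y_n(\omega)=v_n\bar x_B$.
- For $\omega\in\mathbb Z_q^K$, there is a *leaf* block of size $D/q^K$, with value $u_{K+1}(\omega)=\sqrt D\,\bar x_B/(20\theta b)$.
- There are two *clock* blocks of size $3$, with means $c=(c_1,c_2)$.

Leaf and clock blocks are called *free*, and $x_F$ denotes their coordinates. Each free block is split into equal thirds $B^1,B^2,B^3$, indexed modulo $3$. At most $1000M^{2K+2}$ coordinates are used.

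Let $\mathcal H_n$ be the $L^2$ space of $\mathbb Z_q^n$ under the uniform probability measure. Regard $\mathcal H_{n-1}$ as the subspace of functions that do not depend on the last index. Let $\mathsf E$ average over the last index, and let $\mathsf P=I-\mathsf E$. For $n\le K$, put

$$u_n=\mathsf Ey_n\in\mathcal H_{n-1},\qquad r_n=\mathsf Py_n\in\mathcal H_n,\qquad r_0=0.$$

The scaling is such that $\|x\|_2^2=\sum_{n\le K}(\|u_n\|^2+\|r_n\|^2)+\sum_{i\text{ driven}}\Delta_i^2+\|x_F\|_2^2$.

**Step 2: A common quadratic.** Define

$$\mathcal L_0(x)=\frac\theta2\sum_{n=1}^K\|u_n-br_{n-1}\|^2+\frac12\sum_{n=1}^K\|r_n\|^2+\frac12\sum_{i\text{ driven}}\Delta_i^2+\frac12\|x_F\|_2^2.$$

On each pair $(\mathsf Pu_{n+1},r_n)$ with $1\le n<K$, its Hessian is

$$\theta\begin{pmatrix}1&-b\\-b&1+2b^2\end{pmatrix},$$

with eigenvalues $1\pm b\sqrt\theta$. All other eigenvalues are $\theta$ or $1$. The spectrum therefore lies in $I_b=[1-b\sqrt\theta,\,1+b\sqrt\theta]$. This interval contains $[0.3,1.7]$, and the ratio of its endpoints is $(b+\sqrt{1+b^2})^2<\kappa$.

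**Step 3: The desired motion.** A *command* requires a free block to move up or down at speed $1/3$ on a given compact set. The commands are listed here and are realised by losses in Step 4.

*Clock.* Choose an oriented simple closed axis-parallel polygon of length $1/3$ inside $(-a,a)^2$. A serpentine one exists however small $a$ is. Let $\vartheta\in\mathbb R/\mathbb Z$ be its normalised arclength, extended continuously to a compact neighbourhood $\mathcal C\subset(-a,a)^2$.

For an edge of length $\ell$, use coordinates $(c_\parallel,c_\perp)$ in which the edge is $[0,\ell]\times\{0\}$. The commands are:

- $c_\parallel$ increases on $[-2h,\ell-h]\times[-2h,2h]$;
- $|c_\perp|$ decreases on $[-2h,\ell-3h]\times\{h\le|c_\perp|\le2h\}$.

For small $h$, opposite commands occupy disjoint sets. It suffices to check a corner at the origin, entered along $+c_1$ and left along $+c_2$. There $c_1$ is sent up only where $c_1\le-h$, and down only where $c_1\ge h$. The two edges command $c_2$ on $c_1\le-3h$ and on $|c_1|\le2h$, respectively.

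Suppose that the commands are obeyed on neighbourhoods of their sets, and that both speeds are always at most $1/3$. Consider a path starting in the box $[-2h,2h]^2$ at the beginning of an edge. It has $|c_\perp|\le h$ when $c_\parallel=\ell-3h$, so it is in the box of the next edge when $c_\parallel=\ell-2h$. This takes a time between $3(\ell-4h)$ and $3\ell$. On every unit time interval, the path is thus within $\mathcal O(h)$ of uniform motion along the polygon, with a constant depending only on the polygon. Choose $h$ so small that $c$ stays in the interior of $\mathcal C$ and

$$\operatorname{dist}_{\mathbb R/\mathbb Z}\big(\vartheta(c(s'))-\vartheta(c(s)),\ s'-s\big)\le\zeta\qquad\text{for }|s'-s|\le1.\tag{11}$$

*References.* Let $[\,\cdot\,]$ denote clipping to $[-1,1]$, and let $\operatorname{tri}(z)=1-4\operatorname{dist}(z,\mathbb Z)$. For $c\in\mathcal C$, define references $R_n\in\mathcal H_{n-1}$ and tracking errors $E_n$ recursively. Set $R_1=a_1$ and, for $n\le K$ and $\omega\in\mathbb Z_q^n$,

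$$E_n=y_n-R_n,\qquad R_{n+1}(\omega)=a_{n+1}\Big[\,q\operatorname{tri}\big(\nu_n\vartheta(c)+\omega_n/q\big)-2\big[E_n(\omega)/\varepsilon_n\big]\Big].\tag{12}$$

Finally, set $E_{K+1}=u_{K+1}-R_{K+1}$. These are continuous functions of $\bar x$. The *trap* is the compact set

$$\mathcal T=\{\bar x:\ c\in\mathcal C,\ \ \|E_n\|_\infty\le2\varepsilon_n\text{ for }1\le n\le K+1\}.$$

Within $\mathcal T$, leaf $\omega$ is commanded down where $E_{K+1}(\omega)\ge\varepsilon_{K+1}$, and up where $E_{K+1}(\omega)\le-\varepsilon_{K+1}$.

On $\mathcal T$, the following bounds hold pointwise:

$$|u_n-R_n|\le2\varepsilon_n,\qquad|r_n|\le4\varepsilon_n,\qquad|\mathsf ER_{n+1}|\le4a_{n+1}/q.\tag{13}$$

The first two follow from the definitions. For the third, all but at most four values of $\omega_n$ have $q|\operatorname{tri}|\ge3$ in (12). These values cancel in pairs under $\omega_n\mapsto\omega_n+q/2$.

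Since $\theta b\le1/2$, on $\mathcal T$ it also holds that $|r_K|\le a$, and that $|\bar x_B|\le20a/\sqrt D$ for each leaf.

**Step 4: The three losses.** For a free block $B$, let $m_B^j$ be the mean of $x$ on $B\setminus B^j$. Define $z^j\in\mathcal H_K$ by $z^j(\omega)=\sqrt D\,m^j_B$, where $B$ is leaf $\omega$. Let $o_B=22a/\sqrt D$ for leaves and $o_B=2a$ for clock blocks. Put

$$P_j=\sum_{B\text{ free}}\Big(\frac{|B|}3(m_B^j)^2-\frac{|B|}2\bar x_B^2\Big)-\frac{\langle z^j,r_K\rangle}{20}+\sum_{B\text{ free}}o_B\Big(\sum_{i\in B^{j+1}}x_i-\sum_{i\in B^{j+2}}x_i\Big).$$

This depends only on the orthogonal projection $Z=(r_K,x_F)$. The corresponding subspace is invariant under the Hessian of $\mathcal L_0$, which acts on it as the identity. On $\mathcal T$, $\|Z\|<21a$.

On each block, the first sum has Hessian $\mathbf e\mathbf e^\top-\mathbf e'\mathbf e'^\top$, where $\mathbf e,\mathbf e'$ are unit vectors with $\langle\mathbf e,\mathbf e'\rangle^2=2/3$. Its norm is $1/\sqrt3$. The second term has Hessian norm at most $\sqrt{3/2}/20$. Hence $\|\nabla^2P_j\|\le0.64$. The linear part has gradient of norm at most $19a$.

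Fix a smooth compactly supported $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,22]$ and satisfies $t|\chi'(t)|\le0.01$ and $t^2|\chi''(t)|\le0.01$. A slowly varying function of $\ln t$ will do. Let $\phi_j=\chi(\|Z\|/a)P_j$. For $\|Z\|\ge22a$, one has $|P_j|\le2\|Z\|^2$ and $\|\nabla P_j\|\le2\|Z\|$. The product rule then gives $\|\nabla^2\phi_j\|\le0.7$ everywhere. Also, $|\phi_j|\le C_1a^2$ for an absolute constant $C_1$.

For each free block, choose a smooth function $\psi_B(\bar x)$ that equals $+1$ near its down set and $-1$ near its up set. For the clock blocks, let it depend on $c$ only. With $\chi_1$ smooth, compactly supported and equal to $1$ near $\mathcal T$, define

$$\mathcal L_j=\mathcal L_0+\phi_j+\lambda\,\chi_1(x)\sum_{B\text{ free}}\psi_B(\bar x)\sum_{i\in B^j}\Delta_i,\qquad j=1,2,3.$$

The Hessian of $\mathcal L_0+\phi_j$ has spectrum in $I_b$. For small $\lambda$, that of $\mathcal L_j$ therefore lies in $[\frac2{\kappa+1},\frac{2\kappa}{\kappa+1}]$, and $|\mathcal L_j-\mathcal L_0|\le2C_1a^2$. Claim (i) follows with $\delta=4C_1a^2$.

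**Step 5: The signs near the trap.** Let $\sigma=\frac13\sum_j\operatorname{sign}\nabla\mathcal L_j$.

*Free coordinates.* Let $i\in B^j$. At a point of $\mathcal T$, the other two devices have partial derivatives

$$\bar x_B-\frac{3r_K(\omega)}{40\sqrt D}\pm o_B+\mathcal O(\lambda),$$

one with each sign. The middle term is absent for the clock. For small $\lambda$, the offset $o_B$ strictly dominates, so these two signs cancel on a neighbourhood of $\mathcal T$. For device $j$, $\partial_i(\mathcal L_0+P_j)=\Delta_i$. Hence, near $\mathcal T$,

$$\sigma_i=\tfrac13\operatorname{sign}\big(\Delta_i+\tfrac23\lambda\psi_B(\bar x)+\lambda\varrho_i\big),\qquad|\varrho_i|\le C_2\|\Delta\|_\infty,\tag{14}$$

where $C_2$ does not depend on $\lambda$. Require also that $\lambda<1/(12C_2)$.

*Driven coordinates.* Near $\mathcal T$, the quantity $\partial_i\mathcal L_j-\Delta_i$ is the same for all $i$ in a driven block $(n,\omega)$. On $\mathcal T$ itself, $\partial_i\mathcal L_j=\theta G_n(\omega)/v_n$ for every $j$, where

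$$G_n=u_n-br_{n-1}+(1+2b^2)r_n-b\,\mathsf Pu_{n+1}.$$

For $n=K$, the coefficient $1+2b^2$ is replaced by $1+b^2$.

By (13) and $\varepsilon_{n-1}=b\varepsilon_n/2$, the first three terms together have absolute value at most $a_n+(6+10b^2)\varepsilon_n\le a_n(1+10/q)$. Also, $b|\mathsf Pu_{n+1}-R_{n+1}|\le16a_n/q$ and $ba_{n+1}=2a_n$. Since $q=28$,

$$R_{n+1}(\omega)=\pm a_{n+1}\quad\Longrightarrow\quad\mp G_n(\omega)\ge a_n/14.\tag{15}$$

**Step 6: The trap is never left.** Let $x^\circ$ be the block-constant point with $c$ at a vertex of the polygon and all $E_n=0$. It exists because (12) is recursive. Let $U$ be the open $\ell_\infty$ ball of radius $\xi$ about $x^\circ$. For small $\xi$, every point of $U$ has $\|E_n\|_\infty<\varepsilon_n$, and its clock lies in the box of that vertex.

The interpolated iterates satisfy $\dot x=-\sigma(\tilde x)$, where $\tilde x$ is the latest iterate and $\|\tilde x-x\|_\infty\le\xi$. Call the largest difference between two coordinates of a common block the *spread*. Initially it is less than $2\xi$. Consider the maximal initial time interval on which $\bar x\in\mathcal T$ and the spread is at most $4\xi$.

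On this interval, $\|\tilde x-\bar x\|_\infty\le5\xi$. By compactness, (14) and (15), a sufficiently small $\xi$ ensures the following.

- (a) Free blocks have speed at most $1/3$ and obey their commands. The clock obeys them on neighbourhoods of the command sets, so (11) holds.
- (b) If $R_{n+1}(\omega)=\pm a_{n+1}$, then $\dot y_n(\omega)=\pm v_n$. In all cases, $|\dot y_n(\omega)|\le v_n$.

*The spread.* Suppose that $x_i-x_{i'}\ge3\xi$ within a block. Then $\tilde x_i-\tilde x_{i'}\ge\xi$, which implies $\sigma_i(\tilde x)\ge\sigma_{i'}(\tilde x)$. For a driven block this is immediate from Step 5. For a free block it follows from (14), because the two remainders contribute at most $12\lambda C_2\xi<\xi$. So the difference cannot increase, and the spread stays at most $3\xi$.

*The speed of the references.* It is claimed that

$$\|R_n(s)-R_n(s')\|_\infty\le\frac{v_n}{2q}\big(|s-s'|+\zeta\big).\tag{16}$$

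This is trivial for $n=1$. If it holds for $n$, then (11), (12) and (b) give the same form of bound for $R_{n+1}$, with coefficient

$$a_{n+1}\Big(4q\nu_n+\frac{4v_n}{\varepsilon_n}\Big)\le37q^2\,\frac{2(1+b^2)}b\,v_n\le92.5\,q^2b\,v_n\le\frac{v_{n+1}}{2q}.$$

*Tracking by driven blocks.* Consider a time interval that starts with $E_n(\omega)=\varepsilon_n$ and on which $E_n(\omega)\ge\varepsilon_n$. By (12), $R_{n+1}(\omega)=-a_{n+1}$ whenever $q\operatorname{tri}\le1$. This condition describes an arc of length $(1+1/q)/2$ in $\mathbb R/\mathbb Z$.

By (11), it holds for at least a fraction $(1+1/q)/2-2\nu_n\zeta$ of any subinterval of length $1/\nu_n$. Over such a subinterval, (b) shows that $y_n(\omega)$ decreases by at least $0.6\,v_n/(q\nu_n)$. By (16), $R_n$ changes by at most this amount. Hence $E_n(\omega)$ does not increase over a full period.

Over an incomplete period, it increases by at most $2v_n/\nu_n\le\varepsilon_n/4$. Negative errors are treated symmetrically. Thus $\|E_n\|_\infty\le\frac54\varepsilon_n$ for $n\le K$.

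*Tracking by leaves.* A commanded leaf value moves towards its reference at speed $\sqrt D/(60\theta b)\ge v_{K+1}$. By (16),

$$\|E_{K+1}\|_\infty\le\varepsilon_{K+1}+v_{K+1}\zeta\le\tfrac54\varepsilon_{K+1}.$$

All the conditions defining the maximal interval hold with room to spare. By continuity, the interval is $[0,\infty)$.

**Step 7: The excess loss.** In the trap, $u_1\ge a_1/2$, and $a_1=a(b/2)^K$. Since $\min\mathcal L_0=0$ and $|\mathcal L_j-\mathcal L_0|\le\delta/2$, every iterate satisfies

$$\mathcal L_j(x)-\min\mathcal L_j\ge\frac{\theta a_1^2}8-\delta=\Big(\frac{\theta\,(b/2)^{2K}}{32C_1}-1\Big)\delta.$$

If $d\ge1000M^4$, take the largest $K$ with $1000M^{2K+2}\le d$. Add $\frac12x_i^2$ to all three losses for each unused coordinate. This affects neither the discrepancies nor the motion of the other coordinates. Since $M^{\gamma_\kappa}\le b/2$,

$$(b/2)^{2K+4}\ge\big(M^{2K+4}\big)^{\gamma_\kappa}\ge d^{\,\gamma_\kappa}/1000.$$

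As $\theta(b/2)^{-4}\ge\kappa^{-3}$, claim (ii) follows for an absolute constant $c_0\le1$.

If $d<1000M^4$, then $d^{\,\gamma_\kappa}\le1000(b/2)^4\le\kappa^2$. The claimed bound is then negative, and three identical quadratics suffice. ∎
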